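# Rounding of the Thouless transition in individual samples of the two-dimensional random phase model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the first-order transition at the Thouless time of the random phase Floquet model in dimensions $d\ge2$ is a property of individual samples. Taking the thermodynamic limit at fixed time $t$ and finite local dimension $q\ge t$, we prove that $\ln|{\rm Tr}\,W^t|^2$ per site converges almost surely to a non-random rate. For $d=2$ this rate is continuously differentiable in the coupling $\varepsilon>0$, so a typical sample has no first-order transition. The rate of the averaged spectral form factor does have one, in every $d\ge2$, if $t$ is large and $q$ is large enough given $t$. In the limit of large $q$ and then large $t$, we also show that the leading exponential growth of a typical sample ends earlier than that of the average: at $te^{-d\varepsilon t}=e^\gamma$ instead of $1$, where $\gamma$ is Euler's constant.

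---

The spectral form factor of a chaotic quantum system is not self-averaging [1]. For a single random matrix this matters little, since averaging before or after taking the logarithm changes the result only by a constant [2]. In a spatially extended system the form factor can be exponentially large in the volume, and its average can be carried by exponentially rare samples [3].

In equilibrium statistical mechanics the two ways of averaging can give different phase diagrams. An annealed average restores translation invariance and permits first-order transitions in two dimensions. Quenched disorder rounds them, as argued by Imry and Ma [4] and proved by Aizenman and Wehr [5].

A first-order transition entered spectral statistics with the random phase model of Chan, De Luca and Chalker [6]. They showed that its averaged form factor $K(t)$ at $q=\infty$ is the partition function of a $t$-state Potts model. For $d\ge2$ they identified the Thouless time with the discontinuous ordering transition of that model.

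Here we ask whether a single sample undergoes this transition. Existing rounding theorems do not decide the question. The Potts spins appear only after averaging, and one sample supplies only a sum of complex amplitudes, with no Gibbs measure and no evident convexity in the coupling.

The model has a $q$-state spin at each site of a cube $\Lambda_L\subset\mathbb Z^d$ of side $L$, and Floquet operator $W=W_2W_1$. The factor $W_1$ is a tensor product of Haar unitaries $U_v$. The factor $W_2$ is diagonal, and each bond $e$ contributes $M_e[i,j]=\exp(i\varphi^e_{ij})$ when its ends are in orbitals $i$ and $j$. The phases are centred Gaussians of variance $\varepsilon$, and all unitaries and phases are independent. We call the matrices $U_v$ and $M_e$ *gates*.

Fix $t\ge2$. As a sum over closed paths $a_v:\mathbb Z_t\to\{1,\dots,q\}$, the trace $T={\rm Tr}\,W^t$ is

$$
T=\sum_a\prod_v u_v(a_v)\prod_{e=vw}m_e(a_v,a_w),\tag{1}
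$$

where $u_v(a)=\prod_rU_v[a(r+1),a(r)]$ and $m_e(a,a')=\prod_rM_e[a(r),a'(r)]$. We write $T_H$ for the same sum on another graph $H$ of degree at most $2d$. With $K(t)=\langle|T|^2\rangle$, the typical and averaged rates are

$$
\lambda=\lim_{L\to\infty}L^{-d}\ln|T|^2,\qquad 
\kappa=\lim_{L\to\infty}L^{-d}\ln K(t).\tag{2}
$$

In terms of $h=\ln t-d\varepsilon t$, the result of Ref. [6] at $q=\infty$ and large $t$ is $\kappa\approx\max(h,0)$. Our results are as follows.

**Theorem 1.** *Let $d\ge2$, $q\ge t$ and $\varepsilon>0$. Both limits (2) exist. The first holds almost surely and in mean, and is non-random. Open and periodic boundaries give the same limits.*

**Theorem 2.** *Let $d=2$ and $q\ge t$. Then $\lambda$ is continuously differentiable in $\varepsilon>0$. On each compact interval of positive couplings there is a constant $C$, depending on $q$ and $t$, such that*

$$
|\lambda'(\varepsilon)-\lambda'(\varepsilon')|\le\frac{C}{\sqrt{\ln\ln(1/|\varepsilon-\varepsilon'|)}}\qquad\text{for }0<|\varepsilon-\varepsilon'|\le\tfrac13 .\tag{3}
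$$

**Theorem 3.** *Let $d\ge2$ and $0<\eta<1/4$. For $t\ge t_0(d,\eta)$ and $q\ge q_0(d,\eta,t)$, we have $\kappa=\max(\kappa_0,\kappa_1)$ on $|h|<1$, where $\kappa_0(h)$ and $\kappa_1(h)-h$ have $C^1$ norm at most $\eta$. Thus $d\kappa/dh$ jumps, by at least $1-2\eta$, at a point with $|h|\le2\eta$.*

**Theorem 4.** *For $d\ge2$ and each fixed real $h$,*

$$
\lim_{t\to\infty}\ \limsup_{q\to\infty}\ \big|\lambda-\max(h-\gamma,0)\big|=0 .\tag{4}
$$

Theorems 2 and 3 concern the same ensemble at the same finite $q$. They show that in two dimensions the discontinuity is created by averaging. The corner in (4) then appears only in the limit, since it is rounded at every finite $q\ge t$.

Averaging also moves the transition. At weak coupling, $h=\gamma$ is reached earlier than $h=0$ by about $\gamma/(d\varepsilon)$ Floquet periods. In between, $\ln K\approx hL^d$ while the typical rate is already close to zero. These times mark the end of the leading extensive term. Much smaller extensive corrections persist beyond them [7].

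We first derive Theorem 1. In the main text, constants may depend on $d$, $q$, $t$ and a compact interval of positive couplings. The variance may differ from bond to bond within this interval. We need an elementary estimate, proved in Sec. S1.

**Lemma 1.** *Let $P\ne0$ be a polynomial in the entries of $n$ gates, of degree at most $t$ in each gate. Let $\|P\|$ be the maximum of $|P|$ over all complex entries of modulus at most one. Then $\langle\ln|P|^2\rangle$ and $\ln\langle|P|^2\rangle$ both equal $\ln\|P\|^2+O(n)$. For $n=1$, ${\rm Var}\ln|P|^2\le C$.*

Since $1\le\|T_H\|\le q^{t|H|}$, both averages are $O(|H|)$ for $P=T_H$. The Efron–Stein inequality bounds a variance by the sum of the mean conditional variances over single gates, so

$$
{\rm Var}\ln|T_H|^2\le C|H|.\tag{5}
$$

The maximum in Lemma 1 includes non-unitary gates. We use this freedom to cut the system. Let $\Gamma$ be a nonempty connected set of sites, and $N$ the set of its outside neighbours. The *collar* consists of the gates $U_v$ with $v\in\Gamma\cup N$ and the gates $M_e$ with $e$ meeting $\Gamma$.

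Delete the collar factors from (1), hold the paths $a_N$ on $N$ fixed, and sum over the paths outside $\Gamma\cup N$. Call the result $\Psi(a_N)$ and put $Y=\max_{a_N}|\Psi(a_N)|^2$. Each $\Psi(a_N)$ is a nonzero polynomial in the remaining gates, so $\ln Y$ is integrable.

**Lemma 2.** *For $q\ge t$,*

$$
\langle\ln|T|^2\rangle=\langle\ln Y\rangle+O(|\Gamma|),\qquad \ln\langle|T|^2\rangle=\ln\langle Y\rangle+O(|\Gamma|).\tag{6}
$$

*Proof.* Fix the other gates and regard $T$ as a polynomial in the collar. By Lemma 1 it suffices to show that $\sqrt Y\le\|T\|\le q^{t|\Gamma\cup N|}\sqrt Y$. The upper bound follows by counting paths.

For the lower bound, let $a^*$ maximize $|\Psi|$ and identify $\mathbb Z_t$ with the first $t$ orbitals. Choose the collar as follows.

- On $\Gamma$, let $U_v$ map $r$ to $r+1$ for $r\in\mathbb Z_t$ and annihilate the other orbitals.
- On bonds within $\Gamma$, let $M_e$ be the identity matrix.
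- On a bond from $\Gamma$ to $w\in N$, let $M_e[r,j]$ be $1$ if $r\in\mathbb Z_t$ and $j=a_w^*(r)$, and $0$ otherwise.
- On $N$, let every entry of $U_w$ be $1$.

Each site of $\Gamma$ is now a clock, and the clocks are synchronized because $\Gamma$ is connected. The surviving paths are $a_v(r)=r+s$ on $\Gamma$ and $a_w(r)=a_w^*(r+s)$ on $N$, with one common $s$. As $\Psi$ is invariant under time translation, $T=t\,\Psi(a^*)$. ∎

The quantity $Y$ is a product of independent factors, one for each component of the complement of $\Gamma$. For a cube $Q$ of side $\ell\ge3$, the outermost layer $\partial Q$ is connected because $d\ge2$. Let $Y_Q$ be the factor belonging to $Q\setminus\partial Q$. Lemma 2 applied within $Q$ gives $\langle\ln|T_Q|^2\rangle=\langle\ln Y_Q\rangle+O(\ell^{d-1})$.

Now pack $\lfloor L/\ell\rfloor^d$ such cubes into $\Lambda_L$, with either boundary condition, and let $\Gamma$ be the complement of their interiors. Lemma 2 gives

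$$
\big|L^{-d}\langle\ln|T|^2\rangle-\ell^{-d}\langle\ln|T_Q|^2\rangle\big|\le C(1/\ell+\ell/L).
$$

Hence $L^{-d}\langle\ln|T|^2\rangle$ has a limit $\lambda$, and

$$
\langle\ln|T_Q|^2\rangle=\lambda\ell^d+O(\ell^{d-1}).\tag{7}
$$

The same argument applies to $\ln K$. Convergence in mean follows from (5). Almost sure convergence follows from Chebyshev's inequality and the Borel–Cantelli lemma, since $\sum_LL^{-d}<\infty$. This proves Theorem 1.

Next we derive Theorem 2. In a square of side $\ell$, shifting $\varepsilon$ by order $1/\ell$ changes the distribution of the phases only by a bounded amount. We show that a corner in $\lambda$ would then contribute order $L^2$ to the variance (5) from every length scale, which is impossible.

Set $d=2$, take open boundaries with $L$ a power of two, and write $X=\ln|T|^2$. Let $\langle\cdot\rangle_{Q,\delta}$ denote the average with variance $\varepsilon+\delta$ on the bonds inside a square $Q$ of side $\ell$, and $\varepsilon$ elsewhere. Apply Lemma 2 with $\Gamma=\partial Q$. The factor of $Y$ from outside $Q$ has the same law in the two ensembles, so (7) gives

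$$
\langle X\rangle_{Q,\delta}-\langle X\rangle=\ell^2\delta D(\delta)+O(\ell),\qquad D(\delta)=\frac{\lambda(\varepsilon+\delta)-\lambda(\varepsilon)}{\delta}.\tag{8}
$$

Let $1+\rho_e^\delta$ be the ratio of the densities of the phases on bond $e$ at variances $\varepsilon+\delta$ and $\varepsilon$. Put $g_e=\partial_\delta\rho^\delta_e|_{\delta=0}$. Both $\rho^\delta_e$ and $g_e$ have mean zero. For $|\delta|$ at most a small constant $\delta_0$, Taylor expansion of the Gaussian density gives $\|\rho_e^\delta\|_2\le C|\delta|$ and $\|\rho_e^\delta-\delta g_e\|_2\le C\delta^2$. Define

$$
J_Q^\delta=\prod_{e\subset Q}(1+\rho_e^\delta)-1-\delta\sum_{e\subset Q}g_e .
$$

Products over different sets of bonds are orthogonal, and $Q$ has at most $2\ell^2$ bonds. Therefore

$$
\|J_Q^\delta\|_2\le C(\delta\ell)^2e^{C(\delta\ell)^2}.\tag{9}
$$

Fix $\mu\ge1$, and let $k_0$ be the least $k\ge2$ with $2\mu2^{-k}\le\delta_0$. For each $k\ge k_0$ choose any $\delta_k$ with $\mu\le2^k|\delta_k|\le2\mu$. When $2^k\le L$, put

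$$
S_k=\frac{2^k}{L}\sum_QJ_Q^{\delta_k},
$$

where the sum is over the squares of side $2^k$ that tile $\Lambda_L$.

These mean-zero variables are nearly orthogonal. Conditioned on the bonds of a square $Q$, the mean of $J_{Q'}^\delta$ is $J_Q^\delta$ if $Q\subset Q'$, and zero if the squares are disjoint. For $j\le k$, Eq. (9) thus gives

$$
|\langle S_jS_k\rangle|\le\frac{2^{j+k}}{L^2}\sum_{Q\text{ of side }2^j}\|J_Q^{\delta_j}\|_2\,\|J_Q^{\delta_k}\|_2\le e^{C\mu^2}\,2^{j-k}.
$$

The Gram matrix of the $S_k$ therefore has norm at most $3e^{C\mu^2}$. Together with (5), and with a larger $C$, this implies

$$
\sum_k\langle XS_k\rangle^2\le e^{C\mu^2}L^2.\tag{10}
$$

To evaluate the terms, put $\beta_L=L^{-2}\sum_e\langle Xg_e\rangle$. The conditional variance bound in Lemma 1 gives $|\langle Xg_e\rangle|\le C$, so $|\beta_L|\le C$. At most $2L^2/2^k$ bonds join different squares of side $2^k$. Hence (8) yields

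$$
\langle XS_k\rangle=L\big[2^k\delta_k\,(D(\delta_k)-\beta_L)+O(1)\big],
$$

where the error is bounded by a constant $C_0$ independent of $\mu$, $k$ and $L$. Insert this into (10) and let $L\to\infty$ along a subsequence on which $\beta_L\to\beta$. We obtain

$$
\sum_{k\ge k_0}\big(\mu|D(\delta_k)-\beta|-C_0\big)_+^2\le e^{C\mu^2}.\tag{11}
$$

Call $k$ *bad* if some allowed $\delta_k$ has $|D(\delta_k)-\beta|>(C_0+1)/\mu$. By (11), at most $e^{C\mu^2}$ scales are bad. Since $\beta$ does not depend on $\mu$, it follows that $D(\delta)\to\beta$ as $\delta\to0$ from either side. Thus $\lambda$ is differentiable everywhere, with locally bounded derivative.

For two couplings $\varepsilon$ and $\varepsilon'$, some $k\le k_0+2e^{C\mu^2}$ is bad for neither. Comparing the two difference quotients at $\delta=\mu2^{-k}$ gives

$$
|\lambda'(\varepsilon)-\lambda'(\varepsilon')|\le\frac{2(C_0+1)}{\mu}+C|\varepsilon-\varepsilon'|\exp\big(e^{C'\mu^2}\big).
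$$

The choice $\mu^2=(2C')^{-1}\ln\ln(1/|\varepsilon-\varepsilon'|)$ proves (3) for small $|\varepsilon-\varepsilon'|$. Boundedness of $\lambda'$ covers the remaining range. This proves Theorem 2. Theorems 3 and 4 are proved in Secs. S2 and S3.

The closest earlier study of typical behaviour is Ref. [3]. It defines $\lambda$ for chains as a Lyapunov exponent, and computes it at $q=\infty$ by continuation in the replica number. That work relies on a spatial transfer matrix, and in one dimension even the averaged rate at $q=\infty$ is smooth. Euler's constant is familiar as the difference between quenched and annealed logarithms of a Gaussian trace [2]. In (4) it is lost once per site while the sites are uncoupled, and only once overall when they are coupled.

The strategy of contradicting a fluctuation bound is that of Aizenman and Wehr [5]. It has been extended to equilibrium quantum systems [8] and made quantitative, with iterated logarithms, in Refs. [9,10]. Our orthogonality argument is related to Chatterjee's use of Gaussian expansions [9], and the change of measure to that of Chayes, Chayes, Fisher and Spencer [11]. These works treat positive weights, for which a cut costs at most a surface term because the interaction is bounded. For the complex sum (1), the clock construction supplies this bound, and (11) replaces convexity. The analogous question of rounding for Loschmidt amplitudes is raised in Ref. [12].

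Several questions are left open. The Imry–Ma argument suggests that $\lambda$ has a true corner for $d\ge3$ at large $t$ and $q$, but we have not proved this. Theorem 2 does not exclude a continuous transition in $d=2$. Finally, the clock needs $t$ orbitals, so our results do not cover $t>q$.

## References

[1] R. E. Prange, Phys. Rev. Lett. **78**, 2280 (1997).
[2] D. Charamis, M. Kulkarni, J. Kurchan and L. Foini, arXiv:2509.14406.
[3] A. Chan, A. De Luca and J. T. Chalker, Phys. Rev. Research **3**, 023118 (2021).
[4] Y. Imry and S.-k. Ma, Phys. Rev. Lett. **35**, 1399 (1975).
[5] M. Aizenman and J. Wehr, Commun. Math. Phys. **130**, 489 (1990).
[6] A. Chan, A. De Luca and J. T. Chalker, Phys. Rev. Lett. **121**, 060601 (2018).
[7] A. Chan, S. Shivam, D. A. Huse and A. De Luca, arXiv:2109.04475.
[8] M. Aizenman, R. L. Greenblatt and J. L. Lebowitz, arXiv:1104.3515.
[9] S. Chatterjee, Commun. Math. Phys. **362**, 253 (2018).
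[10] P. Dario, M. Harel and R. Peled, arXiv:2101.01711.
[11] J. T. Chayes, L. Chayes, D. S. Fisher and T. Spencer, Phys. Rev. Lett. **57**, 2999 (1986).
[12] M. Heyl, Rep. Prog. Phys. **81**, 054001 (2018).
[13] K. Życzkowski and M. Kuś, J. Phys. A **27**, 4235 (1994).
[14] D. Weingarten, J. Math. Phys. **19**, 999 (1978).
[15] L. Laanait, A. Messager, S. Miracle-Solé, J. Ruiz and S. Shlosman, Commun. Math. Phys. **140**, 81 (1991).
[16] Á. Timár, Proc. Amer. Math. Soc. **141**, 475 (2013).
[17] C. Borgs and R. Kotecký, J. Stat. Phys. **79**, 43 (1995); arXiv:cond-mat/9501074.
[18] B. Fefferman, S. Ghosh and W. Zhan, arXiv:2407.19561.
[19] H. Radjavi, Proc. Amer. Math. Soc. **21**, 369 (1969).
[20] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).

---

# Supplementary Material

This supplement contains the remaining proofs:

- the estimate for polynomials in the gates (Lemma 1);
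- the first-order transition of the averaged rate at finite $q$ (Theorem 3);
- the evaluation of the typical rate at large $q$ and $t$ (Theorem 4).

We write $x=e^{-\varepsilon t}$ and $p=1-x$, so that $tx^d=e^h$.

## S1. Polynomials in the gates

Lemma 1 is a Mahler-measure estimate. Let $f(z)=c\prod_j(z-z_j)$ have bounded degree, and let $z$ be uniform on the unit circle. The $L^2$ norm of $\ln|z-w|-\ln\max(1,|w|)$ is bounded uniformly in $w$. Also, $|c|\prod_j\max(1,|z_j|)$ is comparable to the largest coefficient of $f$. Hence

$$
\big\|\ln|f|-\ln|\text{largest coefficient of }f|\big\|_2\le C.\tag{S1}
$$

Extracting the largest coefficient one variable at a time extends (S1) to trigonometric polynomials of bounded degree in a bounded number of angles. It then holds whenever the angles have a bounded joint density.

This covers one gate $M_e$. The entries of a Haar unitary are trigonometric polynomials in Euler angles with bounded density [13]. Substituting them into $P$ is an injective linear map on a finite-dimensional space, because a holomorphic polynomial that vanishes on $U(q)$ is zero. So (S1) holds for one gate $U_v$ too, and this gives the variance bound.

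For $n$ gates, extract the largest coefficient $c$ of $P$ one gate at a time. This gives $\langle\ln|P|\rangle\ge\ln|c|-Cn$. Counting monomials gives $\|P\|\le e^{Cn}|c|$. Finally, $\langle\ln|P|^2\rangle\le\ln\langle|P|^2\rangle\le\ln\|P\|^2$. ∎

## S2. First-order transition of the averaged form factor at finite $q$

*An exact spin model.* At each site, $|T|^2$ involves a path $a$ from $T$ and a path $b$ from $\overline T$. Their *pattern* $\sigma$ records which of the $2t$ labels coincide. Let $A(\sigma)$ be the sum of $\langle u(a)\overline{u(b)}\rangle$ over pairs with pattern $\sigma$. It is real, though possibly negative. The bond average is

$$
B(\sigma,\sigma')=\langle m(a,a')\overline{m(b,b')}\rangle=\exp\Big(-\frac\varepsilon2\sum_{ij}n_{ij}^2\Big),
$$

where $n_{ij}$ is the number of visits of $(a,a')$ to $(i,j)$ minus that of $(b,b')$. It depends only on the two patterns. Thus, for every $q$,

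$$
K=\sum_\sigma\prod_vA(\sigma_v)\prod_{vw}B(\sigma_v,\sigma_w).\tag{S2}
$$

Translating all the paths $b$ in time is a $\mathbb Z_t$ symmetry of $A$ and $B$.

Call a pattern *regular with shift $s$* if $a$ has distinct labels and $b(r)=a(r+s)$. Call every other pattern a *defect*. Between regular patterns, $B=x+p\,\delta_{ss'}$. Let $\alpha$ be the common value of $A$ on regular patterns, and $\zeta$ the sum of $|A|$ over defects.

The Haar average vanishes unless $b$ is a rearrangement of $a$. Moreover, the entries of $\sqrt q\,U$ converge in moments to independent standard complex Gaussians [14]. Hence $\alpha\to1$ and $\zeta\to0$ as $q\to\infty$ at fixed $t$, which recovers the Potts model of Ref. [6].

*Contours.* We extend the random-cluster contours of Ref. [15] to include defects. Expand each bond between regular sites into an *open* term $p\,\delta_{ss'}$ and a *closed* term $x$. Bonds meeting a defect count as closed and keep their weight $B$. A configuration specifies the defect sites and the open bonds, and its weight is summed over the compatible patterns.

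A regular site has *type 0* if all its bonds are open. It has *type 1* if none is open and no neighbour is a defect. Splitting each bond weight equally between two half-bonds, we assign these sites the weights

$$
\theta_0=\alpha p^d,\qquad\theta_1=\alpha tx^d=\alpha e^h .
$$

A site is *correct* if the $3^d$ sites of the cube centred on it all have one type. A *contour* $\Omega$ is a component of the set of incorrect sites, with diagonal neighbours counted as adjacent.

Consider a nearest-neighbour component of the complement of a finite contour $\Omega$. Its sites touching $\Omega$ are correct, and by Kesten's boundary lemma (see Ref. [16]) they form a layer connected by nearest-neighbour bonds. They therefore share one type, which labels the component.

A layer of type 1 decouples the sums over patterns on its two sides. A layer of type 0 carries a single shift, and by the $\mathbb Z_t$ symmetry neither sum depends on that shift. So the total weight of a family of non-touching contours with matching labels is

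$$
\theta_0^{n_0}\,\theta_1^{n_1}\prod_\Omega\varrho(\Omega),\tag{S3}
$$

where $n_m$ counts the correct sites of type $m$ in the volume considered. Here $\varrho(\Omega)$ is the sum of the weights of configurations whose only labelled contour is $\Omega$, with the factors $\theta_m$ outside $\Omega$ removed. The shift of an exterior region of type 0 is fixed to zero.

*The Peierls bound.* Allow complex $h$ with $|h|<2$, and take $t\ge8$, so that $|B|\le1$. A finite open cluster with at least two sites has $n\ge4d-2$ closed half-bonds, as one sees by projecting it along each axis. Its shift and its closed half-bonds contribute

$$
t|x|^{n/2}\le(C_dt^{-c})^n,\qquad c=\frac1{2d}-\frac1{4d-2}>0,\tag{S4}
$$

where $C_d$ depends only on $d$. The same bound holds for an infinite cluster, whose shift is fixed.

A regular site with no open bond contributes at most $|\alpha e^h|$, provided we write $|B|\le|x|\cdot|x|^{-1}$ on each bond meeting a defect and charge the last factor to the defect. Each defect then contributes at most $\zeta|x|^{-2d}$, which is below $t^{-c}$ for large $q$.

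Every incorrect site is within sup-norm distance two of a defect, or of a site with both open and closed bonds. Also, at most $2^{(2d+1)|\Omega|}$ configurations have $\Omega$ as their only contour. Hence

$$
|\varrho(\Omega)|\le e^{-\tau|\Omega|},\qquad\tau=5^{-d}c\ln t-C_d'.
$$

Since $\varrho$ is analytic in $h$, its $k$th derivative is bounded by $k!\,e^{-\tau|\Omega|}$ for real $|h|<1$.

We use the following special case of Theorem 3.1 of Borgs and Kotecký [17]. Let $Z$ be the sum of (S3) over matching families in a cube. Suppose that $\varrho$ is real, of either sign, vanishes for contours touching the boundary, and is otherwise translation invariant. Suppose also that, up to sixth order in $h$, the derivatives of $\varrho$ obey the bounds above, and that $\ln\theta_m$ and its derivatives are bounded by a fixed constant. Then, for large $\tau$, $\ln Z$ per site tends to $\max(\kappa_0,\kappa_1)$. The differences $\kappa_m-\ln\theta_m$ and their first six derivatives are exponentially small in $\tau$.

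These hypotheses hold for large $t$ and then large $q$. In that limit $\ln\theta_0\to0$ and $\ln\theta_1\to h$ in $C^1$. It remains to identify $\max(\kappa_0,\kappa_1)$ with $\kappa$, which needs an argument because the weights have signs.

*Boundary conditions.* Take the cube of side $L+4$. Then $Z=Z_0+Z_1$, where $Z_m$ sums over configurations in which every site outside the central cube $\Lambda_L$ has type $m$. In $Z_0$ the sites of $\Gamma=\partial\Lambda_L$ are regular with shift zero. In $Z_1$ they are regular with arbitrary shifts.

Let $T^{(s)}$ be the sum (1) with the paths on $\Gamma$ fixed to $a_v(r)=r+s_v$ and their factors $u_v$ omitted. Since $\langle T^{(s)}\overline{T^{(s')}}\rangle$ depends only on $s'-s$,

$$
Z_0=e^{O(L^{d-1})}\big\langle|T^{(0)}|^2\big\rangle,\qquad Z_1=e^{O(L^{d-1})}\Big\langle\Big|\sum_sT^{(s)}\Big|^2\Big\rangle .
$$

The proof of Lemma 2 applies to $T^{(0)}$ and to $\sum_sT^{(s)}$. Both $Z_0$ and $Z_1$ therefore equal $e^{O(L^{d-1})}\langle Y\rangle$, and so does $K$. This proves Theorem 3. ∎

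## S3. The typical rate at large $q$

*A cluster expansion for one sample.* Insert $m_e=\sqrt x+(m_e-\sqrt x)$ in (1). On a graph with bond set $E$ this gives exactly

$$
T=\sum_{E'\subset E}x^{|E\setminus E'|/2}\prod_{\mathcal C}Z_{\mathcal C},\qquad Z_{\mathcal C}=\sum_a\prod_{v\in\mathcal C}u_v\prod_{e\in\mathcal C}(m_e-\sqrt x).\tag{S5}
$$

The product is over the connected clusters formed by the open bonds $E'$, including single sites. Disjoint clusters involve disjoint gates.

On a fixed graph, as $q\to\infty$, the variables $Z_{\mathcal C}$ for *all* connected subgraphs converge to independent circular complex Gaussians, with variances

$$
\langle|Z_{\mathcal C}|^2\rangle\to t\,p^{\,\#\text{ bonds of }\mathcal C}.\tag{S6}
$$

To see this, consider a mixed moment of the $Z_{\mathcal C}$ and their conjugates. As in Sec. S2, a pattern at a site survives only if the unconjugated paths have altogether distinct labels and the conjugated paths are cyclic shifts of them, in some order. Each such pairing has limiting weight one.

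On a bond, the factors $m_e-\sqrt x$ from different unconjugated copies are then independent and have mean zero. The average vanishes unless each of them is paired with one conjugated copy at both ends, with equal shifts, and no conjugated factor is left over. Each pair gives $p$. By connectivity, every cluster must be paired with an identical cluster, with one of $t$ common shifts. This is Wick's rule with the variances (S6), which proves the convergence.

*Upper bound.* We need a bound uniform in the size of a cluster. The average $\langle|Z_{\mathcal C}|^2\rangle$ has the form (S2), with a bond weight that equals $p\,\delta_{ss'}$ between regular patterns and is at most $4$ in modulus otherwise. Removing $j$ defects leaves at most $1+2dj$ pieces, each with one shift. So a cluster of $n$ sites obeys

$$
\langle|Z_{\mathcal C}|^2\rangle\le t\,[\alpha+\zeta(4t)^{2d}]^n=t\,[1+o(1)]^n,\tag{S7}
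$$

where $o(1)$ refers to $q\to\infty$ and is independent of $\mathcal C$.

Fix $0<\nu\le1/2$ and apply $|\sum z_i|^{2\nu}\le\sum|z_i|^{2\nu}$ to (S5) on $\Lambda_L$. Count half-bonds leaving the cube as closed, at a cost $e^{O(L^{d-1})}$. By (S6), a single site with its closed half-bonds contributes $y[1+o(1)]$ on average, where $y=e^{\nu h}\,\Gamma(1+\nu)$ and $\Gamma$ is now the gamma function.

*Mark* the closed half-bonds of all larger clusters. By (S7), Jensen's inequality and (S4), these clusters contribute at most $(C_dt^{-c})^\nu$ per mark and $1+o(1)$ per site.

The marks determine $E'$ up to two choices. Indeed, once we know whether one site is a cluster by itself, the marks determine its bonds and the status of its neighbours. Therefore

$$
\langle|T|^{2\nu}\rangle\le e^{O(L^{d-1})}\Big\{[1+o(1)]\max(1,y)\,\big[1+(C_dt^{-c})^\nu\big]^{2d}\Big\}^{L^d}.
$$

Since $\langle\ln|T|^2\rangle\le\nu^{-1}\ln\langle|T|^{2\nu}\rangle$, we find

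$$
\limsup_{q\to\infty}\lambda\le\max\Big(0,\ h+\frac{\ln\Gamma(1+\nu)}{\nu}\Big)+\frac{2d}{\nu}(C_dt^{-c})^\nu .\tag{S8}
$$

Let $t\to\infty$ and then $\nu\to0$. As $\nu^{-1}\ln\Gamma(1+\nu)\to-\gamma$, this is the upper bound in (4).

*Removing a site.* For the lower bound we must cut the system at a cost independent of $q$. The constants of Lemma 1, like those of the Haar anti-concentration bound in Ref. [18], depend on $q$. From here on, $C$ depends only on $d$, $t$ and $\varepsilon$.

**Lemma 3.** *For $q\ge t$ and any site $v$ of $H$, with $T_\emptyset=1$,*

$$
\big\|(\ln|T_{H-v}|-\ln|T_H|)_+\big\|_2\le C .
$$

*Proof.* Fix all gates except $U=U_v$, and write $T_H=P(U)=\sum_aw(a)u_v(a)$. The polynomial $P$ is homogeneous of degree $t$ and is almost surely nonzero.

(i) *The variance of $\ln|P(U)|$ is at most $C$.* Let $R=\Pi_+-\Pi_-$ be a Hermitian unitary with spectral projectors $\Pi_\pm$. Put $f(z)=P(U(\Pi_++z\Pi_-))$. For $z$ uniform on the circle, $(f(z),f(-z))$ has the law of $(P(U),P(UR))$. Since $f$ has degree at most $t$, (S1) gives $\|\ln|P(U)|-\ln|P(UR)|\|_2\le C$.

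Every unitary $V$ is a phase times a product of four Hermitian unitaries [19]. Indeed, diagonalize $V$, normalize its determinant to one, and let $\xi_j$ be the product of its first $j$ eigenvalues. Then

$$
V={\rm diag}(\xi_1,\bar\xi_1,\xi_3,\bar\xi_3,\dots)\ {\rm diag}(1,\xi_2,\bar\xi_2,\dots),
$$

and each block ${\rm diag}(\xi,\bar\xi)$ is a product of two off-diagonal Hermitian unitaries. Hence $\|\ln|P(U)|-\ln|P(UV)|\|_2\le4C$. Averaging over an independent Haar $V$ proves (i).

(ii) *Its mean is bounded below.* Let $G$ have independent circular Gaussian entries of variance $1/q$. In law, $G=V\Sigma V'$, with $V,V'$ Haar and independent of each other and of the singular values $\Sigma$. The average of the log-modulus of a polynomial over a torus is non-decreasing in each radius. We may thus raise all singular values to $\|G\|$, which has bounded mean, and obtain

$$
\langle\ln|P(G)|\rangle_G\le\langle\ln|P(U)|\rangle_U+t\langle\ln\|G\|\rangle\le\langle\ln|P(U)|\rangle_U+C .
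$$

The Carbery–Wright inequality [20] states that a nonzero real polynomial $F$ of degree $n$ in Gaussian variables satisfies ${\rm Prob}(|F|\le\delta\langle|F|\rangle)\le C_1n\delta^{1/n}$, with $C_1$ absolute. For $F=|P(G)|^2$ it gives $\langle\ln F\rangle_G\ge\ln\langle F\rangle_G-C$.

Choose disjoint sets of orbitals $I_1,\dots,I_t$, each of size $\lfloor q/t\rfloor$. Let $\widehat w$ be the mean of $w(a)$ over paths with $a(r)\in I_r$ for all $r$. These paths give distinct monomials of $P$. Each has coefficient $t\,w(a)$, since it arises only from the $t$ time translates of $a$. Distinct monomials in $G$ are orthogonal, so

$$
\langle F\rangle_G\ge(\lfloor q/t\rfloor/q)^t\,|\widehat w|^2\ge(2t)^{-t}|\widehat w|^2 .
$$

Together with (i), this shows that $\|(\ln|\widehat w|-\ln|T_H|)_+\|_2\le C$.

(iii) *Replacing phases by their means.* For each bond $e$ at $v$ and each $r$, the entries of $M_e$ whose label at $v$ lies in $I_r$ form a block. There are at most $2dt$ blocks, they are independent, and $\widehat w$ is linear in each. Replacing all their entries by the mean $e^{-\varepsilon/2}$ turns $\widehat w$ into $x^{\deg(v)/2}\,T_{H-v}$.

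We replace one block at a time. It suffices to treat a linear form $\mathcal L=\sum_jc_je^{i\varphi_j}$ with $\langle\mathcal L\rangle=1$. Put $c_*=\max|c_j|$ and $\|c\|^2=\sum|c_j|^2$. For $\delta\le1/2$,

$$
{\rm Prob}(|\mathcal L|\le\delta)\le C\min\Big\{\|c\|^2,\ \frac{\delta}{c_*},\ \frac{\delta+c_*}{\|c\|}\Big\}.
$$

The first bound is Chebyshev's inequality. The second follows by conditioning on all terms but the largest. The third is the Berry–Esseen theorem, applied to whichever of ${\rm Re}\,\mathcal L$ and ${\rm Im}\,\mathcal L$ has the larger variance.

Use the first bound if $\|c\|\le\delta^{1/5}$, the second if $c_*\ge\delta^{3/5}$, and the third otherwise. In each case the probability is at most $C\delta^{2/5}$, so $\|(-\ln|\mathcal L|)_+\|_2\le C$. Summing over the blocks completes the proof. ∎

*Lower bound.* Remove from $\Lambda_L$ every site that has a coordinate divisible by $\ell+1$, where $\ell\ge2$. The trace then factorizes over cubes $Q$ of side $\ell$, and Lemma 3 gives

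$$
\lambda\ge(\ell+1)^{-d}\langle\ln|T_Q|^2\rangle-C/\ell\tag{S9}
$$

uniformly in $q$. Removing all the sites of $Q$ shows that the negative part of $\ln|T_Q|$ is bounded in $L^2$, again uniformly in $q$. Hence

$$
\liminf_{q\to\infty}\langle\ln|T_Q|^2\rangle\ge\langle\ln|T_\infty|^2\rangle,
$$

where $T_\infty$ is (S5) evaluated on the independent Gaussians (S6).

The polynomial $T_\infty$ is affine in each of these variables. For a circular Gaussian $Z$, Jensen's formula gives $\langle\ln|a+bZ|\rangle\ge\ln|a|$, so setting variables to zero cannot increase $\langle\ln|T_\infty|^2\rangle$. Also, $\langle\ln|Z|^2\rangle=\ln\langle|Z|^2\rangle-\gamma$.

Keep either the single sites alone, or only the cluster containing every bond of $Q$. Since $Q$ has at most $d\ell^d$ bonds,

$$
\langle\ln|T_\infty|^2\rangle\ge\max\big\{\ell^d(h-\gamma),\ d\ell^d\ln p-\gamma\big\}.
$$

Inserting this in (S9) and letting $\ell\to\infty$ gives $\liminf_{q\to\infty}\lambda\ge\max(h-\gamma,\ d\ln p)$. At fixed $h$ we have $p\to1$ as $t\to\infty$. With (S8), this proves Theorem 4. ∎
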